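\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CP}{\mathrm{C}_{\mathrm{P}}}
\newcommand{\TC}{\mathrm{T}_{\mathrm{CRM}}}
\newcommand{\TE}{\mathrm{T}_{\mathrm{E}}}
\newcommand{\rP}{r_{\mathrm{P}}}
\newcommand{\rF}{r_{\mathrm{F}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\ran}{range}

\title{The Typical Rate of the Parallelized\\ Circumcentered-Reflection Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Parallelized Circumcentered Reflection Method (P-CRM) converges at least as fast as a simultaneous projection method with optimal weights and relaxation. We determine when it is faster on large random systems. Split a Gaussian system of $N\sim\gamma n$ equations in $n$ unknowns, $\gamma\ne1$, into $m$ blocks of $o(n)$ equations. The optimal simultaneous rate tends to $2\sqrt\gamma/(1+\gamma)$, and the rate of P-CRM has the same limit if and only if $m=o(n)$. For blocks of two equations and $\gamma<1$, its limit is $\sqrt{\gamma(2-\gamma)}$. These are asymptotic rates: the number of iterations tends to infinity before the dimension does. For general systems whose equations are split or mixed at random, we show that P-CRM follows Cimmino's method with a line search. If the spectrum fills an interval, one P-CRM iteration is then asymptotically worth at most two optimally relaxed Cimmino iterations. Finally, on independent uniformly distributed subspaces, one iteration of P-CRM and one of the sequential method have exactly the same distribution.
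\end{abstract}

\section{Introduction}

We work in $\RR^n$ with the Euclidean inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. For matrices, $\|\cdot\|$ is the operator norm. Let $U_1,\ldots,U_m$ be affine subspaces with intersection $S\neq\emptyset$. Write $P_U$ for the projection onto $U$ and $R_U=2P_U-I$ for the reflection. The Linear Best Approximation Problem is
\begin{equation}\tag{LBAP}
\text{given }x\in\RR^n,\text{ find }s^\star:=P_S(x).
\end{equation}

The Circumcentered Reflection Method (CRM) \cite{crm1,crm2} and its parallel version P-CRM, due to Barros, Behling, Guigues and Santos \cite{pcrm}, iterate the maps
\begin{align*}
\TC(x)&:=\operatorname{circ}\bigl(x,R_{U_1}(x),R_{U_2}R_{U_1}(x),\ldots,R_{U_m}\cdots R_{U_1}(x)\bigr),\\
\CP(x)&:=\operatorname{circ}\bigl(x,R_{U_1}(x),R_{U_2}(x),\ldots,R_{U_m}(x)\bigr).
\end{align*}
Here $\operatorname{circ}$ is the point of the affine hull that is equidistant from the listed points. The natural competitor of P-CRM is the family of simultaneous projection methods
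\[
x\mapsto p_0x+\sum_{i=1}^m p_iP_{U_i}(x),\qquad \sum_{i=0}^m p_i=1,
\]
called F-SPM in \cite{pcrm}. Equal weights $p_1=\cdots=p_m$ give Cimmino's method with relaxation.

Let $Q_i$ be the orthogonal projector onto the normal space of $U_i$, and let $H:=\sum_iQ_i$. We compare the methods through two quantities.

\begin{definition}
The optimal rate of F-SPM is
\[
\rF:=\min_{p_1,\ldots,p_m\ge0}\Bigl\|\Bigl(I-\sum_{i=1}^mp_iQ_i\Bigr)\Big|_{\ran H}\Bigr\|.
\]
\end{definition}

\begin{definition}
The rate of P-CRM from $x$ is $\rP(x):=\lim_{k\to\infty}\|\CP^k(x)-s^\star\|^{1/k}$.
\end{definition}

The limit exists by Lemma \ref{mono}. Unlike \cite{pcrm}, we allow $p_0<0$, so that F-SPM is not penalized merely for taking short steps.

The argument of \cite{pcrm} gives $\rP(x)\le\rF$, and that paper raises the possibility that P-CRM is strictly better. There is reason to expect this. P-CRM reoptimizes $m$ weights at every iteration, and for hyperplanes it stops after one iteration from almost every point \cite{ouyang,pcrm}. The experiments of \cite{pcrm}, on Gaussian systems, raise a second question: P-CRM and CRM use nearly the same number of projections, with no explanation.

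Earlier results do not settle either question. Linear convergence bounds for general circumcenter methods are given in \cite{bow}, and a sharp rate for CRM on two subspaces in \cite{bello}. Sharp rates for simultaneous projections are given in \cite{reich,sharma}. Average-case analyses such as \cite{deift,pedregosa} concern Krylov and gradient methods, whose iterates are polynomials in a single matrix. The iterates of P-CRM involve $m$ noncommuting projectors, with coefficients that depend discontinuously on the starting point.

Our contributions are the following.

\medskip\noindent\textbf{A sharp threshold.} Consider a Gaussian system with $N/n\to\gamma\ne1$ and blocks of $o(n)$ equations. Theorem \ref{gauss} shows that $\rF\to2\sqrt\gamma/(1+\gamma)$ and that
\[
\rF-\rP(x)\to0\quad\Longleftrightarrow\quad m/n\to0 .
\]
Thus optimizing even $n/\log n$ weights at every iteration gives the same limiting rate as one fixed scalar. A gain requires $m$ of order $n$, and then a single circumcenter involves a dense linear system of size proportional to $n$. We compute the gain exactly for blocks of two equations and $\gamma<1$.

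\medskip\noindent\textbf{General systems.} Theorem \ref{general} treats an arbitrary matrix whose rows are dealt at random to a fixed number of processors. It also treats randomly mixed equations and up to $o(N)$ processors. In both cases P-CRM follows Pierra's extrapolated form of Cimmino's method \cite{pierra}. When the spectrum fills an interval, we obtain $\rF^2-o(1)\le\rP(x)\le\rF$ for the given starting point, and $\sup_x\rP(x)=\rF-o(1)$.

\medskip\noindent\textbf{Parallel versus sequential reflections.} Theorem \ref{law} shows that $\CP(x)$ and $\TC(x)$ have the same distribution for independent uniformly distributed subspaces, in every dimension.

\medskip
Section \ref{sec:rate} contains two deterministic tools. Section \ref{sec:general} treats general systems and Section \ref{sec:gauss} Gaussian ones. Section \ref{sec:crm} compares P-CRM with CRM. Limits of random quantities are in probability, and $o(1)$ denotes a quantity tending to zero in that sense. ``With high probability'' means with probability tending to one.

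\section{The rate of P-CRM}\label{sec:rate}

For any $s\in S$ we have $x-P_{U_i}(x)=Q_i(x-s)$. Both circumcenters are projections of $s$ onto the corresponding affine hulls \cite{crm2,pcrm}. Hence $e_k:=\CP^k(x)-s$ satisfies
\begin{equation}\label{step}
e_{k+1}=(I-\Pi_k)e_k,
\end{equation}
where $\Pi_k$ is the orthogonal projector onto $\spn\{Q_1e_k,\ldots,Q_me_k\}$. In particular,
\begin{equation}\label{orth}
\langle Q_ie_{k+1},Q_ie_k\rangle=\langle e_{k+1},Q_ie_k\rangle=0,\qquad i=1,\ldots,m.
\end{equation}
The recursion is homogeneous, so we may normalize $x-s$ when convenient.

\subsection{Monotonicity of the contraction factors}

Concentration of measure will describe only finitely many iterations. The first lemma turns such information into a bound on the asymptotic rate, because P-CRM never speeds up. It adapts an argument used by Akaike \cite{akaike} and Forsythe \cite{forsythe} for gradient methods.

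\begin{lemma}\label{mono}
The limit $\rP(x)$ exists and satisfies $\rP(x)\le\rF$. Moreover, for every $k\ge0$,
\begin{equation}\label{ratio}
\|e_{k+1}-e_{k+2}\|\le\rP(x)\,\|e_k-e_{k+1}\|.
\end{equation}
\end{lemma}

\begin{proof}
The steps do not depend on $s$, so take $s=s^\star$. Then every $e_k$ lies in $\ran H$. The vector $e_{k+1}-e_{k+2}$ is a combination of the $Q_ie_{k+1}$, which are orthogonal to $e_k$ by \eqref{orth}. Therefore
\[
\|e_{k+1}\|^2=\langle e_{k+1},e_k\rangle=\langle e_{k+2},e_k\rangle\le\|e_{k+2}\|\,\|e_k\|.
\]
If $e_1=0$ there is nothing to prove. Otherwise no $e_k$ vanishes, and $r_k:=\|e_{k+1}\|/\|e_k\|$ is nondecreasing. By \eqref{step}, $\|e_{k+1}\|\le\|e_k-\sum_ip_iQ_ie_k\|$ for all weights, so $r_k\le\rF$. Thus $r_k$ increases to $\rP(x)\le\rF$. Finally,
\[
\|e_{k+1}-e_{k+2}\|^2=(1-r_{k+1}^2)\,r_k^2\|e_k\|^2\le r_k^2(1-r_k^2)\|e_k\|^2=r_k^2\|e_k-e_{k+1}\|^2.\qedhere
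\]
\end{proof}

\subsection{Cimmino's method with a line search}

Pierra's method uses equal weights and the best step length:
\[
\TE(x):=x-\frac{\langle e,He\rangle}{\|He\|^2}He,\qquad e=x-s.
\]
It is described by a scalar recursion. Let $\mu$ be a compactly supported probability measure on $[0,\infty)$ and let $\varphi_0$ be a polynomial. Suppose that the support of $\lambda\varphi_0(\lambda)^2\mu(d\lambda)$ has at least two points. Define
\begin{equation}\label{rec}
\beta_k:=\int\lambda\varphi_k^2\,d\mu,\qquad
\nu_k:=\frac{\lambda\varphi_k^2\,\mu}{\beta_k},\qquad
\varphi_{k+1}(\lambda):=\Bigl(1-\frac{\lambda}{t_k}\Bigr)\varphi_k(\lambda),
\end{equation}
where $t_k$ is the mean of $\nu_k$. If $D_k$ is the variance of $\nu_k$, then
\begin{equation}\label{rec2}
\nu_{k+1}=\frac{(\lambda-t_k)^2}{D_k}\,\nu_k,\qquad
\frac{\beta_{k+1}}{\beta_k}=\frac{D_k}{t_k^2}.
\end{equation}
Let $\Sigma$ be the support of $\nu_0$, with $a:=\min\Sigma<b:=\max\Sigma$. By induction, $a<t_k<b$, both $a$ and $b$ lie in the support of $\nu_k$, and $D_k>0$. Let $\Sigma'$ consist of $a$, $b$ and the non-isolated points of $\Sigma$.

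The next lemma is a form of Akaike's two-point theorem \cite{akaike}, extended to general measures in \cite{pwz}. We include a proof of the statement we use.

\begin{lemma}\label{akaike}
The variances $D_k$ increase to some $D>0$. The polynomials $q_k(\lambda):=(\lambda-t_k)(\lambda-t_{k+1})$ converge to $q(\lambda):=(\lambda-a)(\lambda-b)+D$, and $|q|\le D$ on $\Sigma'$.
\end{lemma}

\begin{proof}
We have $\int q_k\,d\nu_k=D_k$ and $\int q_k^2\,d\nu_k=D_kD_{k+1}$, so
\begin{equation}\label{var}
\int(q_k-D_k)^2\,d\nu_k=D_k(D_{k+1}-D_k).
\end{equation}
Hence the bounded sequence $D_k$ increases to a limit, and \eqref{var} tends to zero.

Let $\xi_k<\xi_k'$ be the roots of $q_k-D_k$. They are bounded and satisfy $(t_k-\xi_k)(\xi_k'-t_k)=D_k\ge D_0$. Both factors are therefore at least some $c>0$. By \eqref{var}, $\nu_k$ has mass $1-o(1)$ within distance $o(1)$ of the two roots. Since its mean is $t_k$, the mass near each root is eventually at least some $c_1>0$. In particular $\liminf\xi_k\ge a$. The densities in \eqref{rec2} are uniformly bounded, so $\xi_{k+1}$ and $\xi'_{k+1}$ lie within $o(1)$ of $\{\xi_k,\xi_k'\}$. As they are at least $2c$ apart, $\xi_{k+1}-\xi_k\to0$.

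Suppose that $\bar\xi:=\limsup\xi_k>a$. Choose $0<10\eta<\min\{c,\bar\xi-a\}$ and set
\[
\omega_k:=\frac{\nu_k([a,\bar\xi-3\eta])}{\nu_k([\bar\xi-\eta,\bar\xi+\eta])}.
\]
The numerator is positive. The denominator is positive for infinitely many $k$, and hence for all $k$ by \eqref{rec2}. If $\xi_k\ge\bar\xi-5\eta$, then $t_k>\bar\xi+\eta$, and \eqref{rec2} gives $\omega_{k+1}\ge\omega_k$. Otherwise, for large $k$, we have $\xi_{k+1}\le\bar\xi-4\eta$ and so $\omega_{k+1}\ge c_1$. Thus $\omega_k$ stays away from zero. But $\omega_k\to0$ along any subsequence on which $\xi_k\to\bar\xi$. This contradiction gives $\xi_k\to a$. Symmetrically $\xi_k'\to b$, and so $q_k\to q$.

Finally, $\nu_{k+2}=q_k^2\nu_k/(D_kD_{k+1})$. Every neighborhood of a non-isolated point of $\Sigma$ has positive $\nu_k$-mass for all $k$, because $\varphi_k$ has finitely many zeros. If $|q|>D$ at such a point, the mass of a small neighborhood would grow geometrically, which is impossible.
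\end{proof}

\section{P-CRM on general large systems}\label{sec:general}

Let $A$ be an $N\times n$ matrix and $s\in\RR^n$. Partition the rows into blocks $A_1,\ldots,A_m$ of sizes $d_1,\ldots,d_m\ge1$, and set
\[
U_i:=\{z\in\RR^n:A_iz=A_is\}.
\]
The starting point is $x=s+e$ with $\|e\|=1$. We consider sequences of problems, with $n,N\to\infty$, of either of two kinds.

\medskip\noindent\textbf{(S) Random splitting.} The matrix $A$ is arbitrary, $N=o(n^2)$, and $m\ge2$ is fixed and divides $N$. The partition is uniformly random among those with equal block sizes. The vector $e$ is independent of it and uniform on the sphere. The expected eigenvalue distribution of $H$ converges weakly to a measure $\mu$.

\medskip\noindent\textbf{(R) Random mixing.} The law of $A$ is invariant under left multiplication by orthogonal matrices, $\|A\|$ is bounded by a constant with high probability, and $\tr(AA^T)/N\to1$. The partition and $e$ are deterministic, with $m=o(N)$ and $\max_id_i=o(N)$. The spectral measure of $M:=A^TA$ with respect to $e$ converges weakly to a deterministic measure $\mu$.

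\medskip
Model (R) includes $A=OA_0$, where $O$ is a uniformly random orthogonal matrix and $A_0$ is any matrix with unit rows and bounded norm. In this example, and in (S), convergence to some $\mu$ always holds along a subsequence.

\subsection{Preliminary results}

We use a standard consequence of L\'evy's concentration inequality and a net argument \cite[Chapters 4 and 5]{vershynin}. Fix $\varepsilon\in(0,1/4)$ and let $N$ be large. Let $F$ be a uniformly distributed subspace, of dimension at most $2\varepsilon N$, of $\RR^N$ or of a fixed hyperplane in $\RR^N$. For a fixed vector $v$ and a fixed symmetric matrix $K$, with probability at least $1-e^{-\varepsilon N}$,
\begin{equation}\label{levy}
\|P_Fv\|\le C\sqrt\varepsilon\,\|v\|,\qquad
\Bigl\|P_F\Bigl(K-\frac{\tr K}{N}I\Bigr)P_F\Bigr\|\le C\sqrt\varepsilon\,\|K\|,
\end{equation}
where $C$ is an absolute constant.

In model (R), $A_iA_i^T$ is the compression of $AA^T$ to a coordinate subspace. By invariance, \eqref{levy} applies to it. A union bound over the blocks gives
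\begin{equation}\label{blocks}
\max_i\|A_iA_i^T-I\|\to0 .
\end{equation}
Let $W$ be block diagonal with blocks $(A_iA_i^T)^{-1}$. Then $H=A^TWA$ has the same range as $M$, and $\|H-M\|\to0$.

The following proposition is the main step. It says that the $m$-dimensional optimization in \eqref{step} produces, in the limit, the scalar recursion \eqref{rec}.

\begin{proposition}\label{track}
Assume (S) or (R), and let $\varphi_0,\varphi_1,\ldots$ be as in \eqref{rec}. Run P-CRM from $x':=s+\varphi_0(H)e$. Then, for each fixed $k$,
\begin{equation}\label{tracking}
\|e_k-\varphi_k(H)e\|\to0
\end{equation}
and
\begin{equation}\label{lower}
\rP(x')^2\ge\frac{D_k}{t_kt_{k+1}}-o(1).
\end{equation}
\end{proposition}

\begin{proof}
We prove \eqref{tracking} by induction, the case $k=0$ being trivial. Assume it holds for $k$.

\smallskip\emph{Model (S).} Let $Z$ be a product of $\ell$ factors taken from $Q_1,\ldots,Q_m$. Exchanging two rows changes each $Q_i$ by a matrix of rank at most two and norm at most one. Hence it changes $\tr Z$ by at most $2\ell$. The martingale that reveals the random permutation one position at a time then gives $\operatorname{Var}(\tr Z)\le4\ell^2N=o(n^2)$. Since $e$ is uniform,
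\[
\langle e,Ze\rangle-\tfrac1n\mathbb{E}\tr Z\to0.
\]
In particular, the spectral measure of $H$ with respect to $e$ tends to $\mu$.

We have $e_{k+1}=e_k-\sum_j\alpha_jQ_je_k$, where
\[
\sum_j\Gamma_{ij}\alpha_j=\Gamma_{ii},\qquad \Gamma_{ij}:=\langle Q_ie_k,Q_je_k\rangle .
\]
By the induction hypothesis, $\Gamma_{ij}=\frac1n\mathbb{E}\tr(\varphi_k(H)Q_iQ_j\varphi_k(H))+o(1)$. The blocks are exchangeable, so this expectation depends only on whether $i=j$. Moreover,
\[
\sum_i\Gamma_{ii}=\langle e_k,He_k\rangle\to\beta_k,\qquad
\sum_{i,j}\Gamma_{ij}=\|He_k\|^2\to t_k\beta_k.
\]
Thus $\Gamma$ converges to a matrix with eigenvalue $t_k\beta_k/m$ on the constant vectors and eigenvalue $\beta_k(m-t_k)/(m(m-1))$ on their orthogonal complement. Both are positive, because $0<t_k<b\le m$. Hence $\alpha_j\to1/t_k$ for every $j$, which proves \eqref{tracking} for $k+1$.

\smallskip\emph{Model (R).} Here a small perturbation of $e_k$ can change some of the directions $Q_ie_k$ completely. We therefore estimate uniformly over these exceptional blocks. Put
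\[
y_j:=\varphi_j(M)e,\qquad \tilde z:=Ay_k,\qquad z:=WAe_k .
\]
Then $\|z-\tilde z\|\to0$, and \eqref{rec} gives
\begin{equation}\label{three}
\|\tilde z\|^2\to\beta_k,\qquad \|A^T\tilde z\|^2\to t_k\beta_k,\qquad \langle\tilde z,Ay_{k+1}\rangle\to0.
\end{equation}
Denote the $i$-th block of $w\in\RR^N$ by $w_i$, and let
\[
L(z):=\{w\in\RR^N:w_i\in\RR z_i\text{ for all }i\}.
\]
Since $Q_ie_k=A_i^Tz_i$, the range of $\Pi_k$ is $A^TL(z)$. It contains $He_k$, so
\[
e_{k+1}=(I-\Pi_k)(e_k-He_k/t_k)=(I-\Pi_k)y_{k+1}+o(1).
\]
It remains to show that $\|\Pi_ky_{k+1}\|\to0$.

Fix a small $\varepsilon>0$. The constants below do not depend on $\varepsilon$. Call block $i$ exceptional if $\|z_i-\tilde z_i\|>\sqrt\varepsilon\|\tilde z_i\|$. The exceptional blocks carry at most $\|z-\tilde z\|^2/\varepsilon=o(1)$ of $\|\tilde z\|^2$. The direction of $\tilde z$ is uniform on the sphere, so with high probability the sum of its $\lceil\varepsilon N\rceil$ smallest squared coordinates is bounded away from zero. Hence the exceptional blocks contain at most $\varepsilon N$ rows.

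For a union $B$ of blocks with at most $\varepsilon N$ rows, let $F_B:=L(\tilde z)+\RR^B$, where $\RR^B$ is the corresponding coordinate subspace. Then $\dim F_B\le m+\varepsilon N\le2\varepsilon N$. When $B$ is the union of the exceptional blocks, replacing $z_i$ by $\tilde z_i$ in the other blocks shows that
\begin{equation}\label{near}
\operatorname{dist}(w,F_B)\le2\sqrt\varepsilon\,\|w\|\qquad\text{for all }w\in L(z).
\end{equation}

Now condition on $M$ and $\tilde z$. This fixes the $y_j$ and all the $F_B$. The conditional law of $A$ is invariant under left multiplication by orthogonal matrices fixing $\tilde z$. We may therefore treat $F_B\cap\tilde z^\perp$ as a uniformly distributed subspace of $\tilde z^\perp$, independent of $A$. Apply \eqref{levy} to it with $K=AA^T$, and with $v=Ay_{k+1}$ and $v=K\tilde z$. There are at most $2^m=e^{o(N)}$ sets $B$, so with high probability the estimates hold for all of them.

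Write $w\in F_B$ as $\theta\tilde z/\|\tilde z\|+w'$ with $w'\in F_B\cap\tilde z^\perp$. These estimates and \eqref{three} give
\begin{align*}
\|A^Tw\|^2&\ge t_k\theta^2+\|w'\|^2-(C_1\sqrt\varepsilon+o(1))\|w\|^2,\\
|\langle w,Ay_{k+1}\rangle|&\le(C_1\sqrt\varepsilon+o(1))\|w\|.
\end{align*}
Combine them with \eqref{near}. For small $\varepsilon$, with high probability every $w\in L(z)$ satisfies $\|A^Tw\|\ge c\|w\|$ and $|\langle A^Tw,y_{k+1}\rangle|\le C_2\sqrt\varepsilon\|w\|$, where $c>0$. Thus $\|\Pi_ky_{k+1}\|\le C_2\sqrt\varepsilon/c$. As $\varepsilon$ is arbitrary, the induction is complete.

\smallskip\emph{The rate.} In both models, \eqref{tracking} gives
\[
\|e_k-e_{k+1}\|^2\to t_k^{-2}\int\lambda^2\varphi_k^2\,d\mu=\beta_k/t_k .
\]
Now \eqref{ratio} and \eqref{rec2} yield \eqref{lower}.
\end{proof}

\subsection{Convergence rate}

We now take $\varphi_0=1$, so that $\Sigma$ is the support of $\lambda\mu(d\lambda)$. The minimum in part (ii) below is the best contraction on $\Sigma'$ that a polynomial of degree two in $H$ can achieve.

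\begin{theorem}\label{general}
Assume (S) or (R), and suppose that $\Sigma$ has at least two points.
\begin{enumerate}
\item[(i)] For every fixed $k$, $\|\CP^k(x)-\TE^k(x)\|\to0$.
\item[(ii)] We have
\[
\rP(x)^2\ge\min_{\deg\psi\le2,\ \psi(0)=1}\ \max_{\Sigma'}|\psi|-o(1).
\]
\item[(iii)] Suppose also that $\Sigma=[a,b]$ and that the positive eigenvalues of $H$ lie in $[a-o(1),b+o(1)]$. Put $\rho:=(b-a)/(b+a)$. Then $\rF\to\rho$, $\sup_{x'}\rP(x')\to\rho$, and
\[
\rF\ \ge\ \rP(x)\ \ge\ \frac{\rho}{\sqrt{2-\rho^2}}-o(1)\ \ge\ \rF^2-o(1).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By induction, the $k$-th step length of $\TE$ tends to $1/t_k$ and $\TE^k(x)-s=\varphi_k(H)e+o(1)$. Compare this with \eqref{tracking}.

(ii) By Lemma \ref{akaike}, $D_k/(t_kt_{k+1})\to D/q(0)$, and $\psi:=q/q(0)$ satisfies $|\psi|\le D/q(0)$ on $\Sigma'$. Apply \eqref{lower} with $k$ arbitrarily large.

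(iii) By Chebyshev's extremal property, the minimum in (ii) equals $\rho^2/(2-\rho^2)$, which is at least $\rho^4$. The weights $p_i=2/(a+b)$ give $\rF\le\rho+o(1)$.

Since $a,b\in\Sigma$, we can choose another polynomial $\varphi_0$ for which $\nu_0$ is arbitrarily close, weakly, to the uniform measure on $\{a,b\}$. Then $t_0$ and $t_1$ approach $(a+b)/2$, while $D_0$ approaches $(b-a)^2/4$. So \eqref{lower} with $k=0$ gives $\sup_{x'}\rP(x')\ge\rho-o(1)$. Lemma \ref{mono} completes the proof.
\end{proof}

\begin{remark}
Take a Gaussian matrix with a fixed number $m\ge3$ of equal blocks, where $d_i/n\to\delta\in(1/m,1-1/m]$. The endpoint $\delta=1-1/m$ is the shape of the test problems in \cite{pcrm}. The $Q_i$ are independent uniformly distributed projectors. By strong asymptotic freeness \cite{collins}, the spectrum of $H$ converges to the support of the free binomial law, an interval with endpoints $(\sqrt{(m-1)\delta}\pm\sqrt{1-\delta})^2$. Hence (iii) applies, with
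\[
\rho=\frac{2\sqrt{(m-1)\delta(1-\delta)}}{1+(m-2)\delta}.
\]
\end{remark}

\section{P-CRM on Gaussian systems}\label{sec:gauss}

In this section $A$ has independent Gaussian entries of mean zero and variance $1/n$, and $N/n\to\gamma\in(0,\infty)\setminus\{1\}$. The points $x\ne s$ and the partition are deterministic, with $\max_id_i=o(n)$. We place no further restriction on $m$. Put
\[
\lambda_\pm:=(1\pm\sqrt\gamma)^2,\qquad
r_\gamma:=\frac{\lambda_+-\lambda_-}{\lambda_++\lambda_-}=\frac{2\sqrt\gamma}{1+\gamma}.
\]

\subsection{Preliminary results}

By the Marchenko--Pastur and Bai--Yin theorems \cite{bai}, the positive eigenvalues of $M=A^TA$ lie in $[\lambda_--o(1),\lambda_++o(1)]$, and the eigenvalue distribution of $M$ tends to a measure $\mu$ with
\begin{equation}\label{mp}
\lambda\,\mu(d\lambda)=\frac1{2\pi}\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)}\,d\lambda\quad\text{on }[\lambda_-,\lambda_+].
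\end{equation}
By rotation invariance, the spectral measure with respect to a fixed unit vector has the same limit. Relation \eqref{blocks} remains valid, since its proof used only $m\le N$.

For small $\varepsilon>0$ put $\ell:=\lfloor\varepsilon N\rfloor$. Let the columns of $O_-$ be left singular vectors of $A$ for the $\ell$ smallest positive eigenvalues of $M$. Define $O_+$ likewise for the $\ell$ largest. With random choices of signs, $[O_-\ O_+]$ is a uniformly distributed orthonormal frame.

The first lemma shows that unequal weights do not help F-SPM, however many blocks there are.

\begin{lemma}\label{weights}
We have $\rF\to r_\gamma$.
\end{lemma}

\begin{proof}
The weights $p_i=1/(1+\gamma)$ give $\rF\le r_\gamma+o(1)$.

Now take optimal weights. Since $\|\sum_ip_iQ_i\|\le2$, we have $0\le p_i\le2$. Let $\Lambda$ be the $N\times N$ diagonal matrix with entry $p_i$ on the rows of block $i$. By \eqref{blocks}, $\|\sum_ip_iQ_i-A^T\Lambda A\|\to0$. So a left singular vector $u$ associated with an eigenvalue $\lambda>0$ of $M$ satisfies, uniformly,
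\[
|1-\lambda\langle u,\Lambda u\rangle|\le\rF+o(1).
\]
The rows of $O_\pm$ have squared norms $(1+o(1))\ell/N$, uniformly, by concentration of the beta distribution. Hence the average of $\langle u,\Lambda u\rangle$ over the columns of $O_\pm$ is $\bar p+o(1)$, where $\bar p:=\tr\Lambda/N$.

By \eqref{mp}, the eigenvalues belonging to $O_\pm$ are with high probability within $\zeta$ of $\lambda_\pm$, where $\zeta\to0$ as $\varepsilon\to0$. Averaging gives
\[
(\lambda_-+\zeta)\bar p\ge1-\rF-o(1),\qquad(\lambda_+-\zeta)\bar p\le1+\rF+o(1).
\]
Eliminating $\bar p$ and letting $\varepsilon\to0$, we obtain $\rF\ge r_\gamma-o(1)$.
\end{proof}

For $z\in\RR^N$ let $\cN(z):=(\|z_1\|,\ldots,\|z_m\|)$ be its vector of block norms. This map is $1$-Lipschitz. When there are many blocks, it separates the two ends of the spectrum.

\begin{lemma}\label{profiles}
Suppose $\liminf m/n>0$. There are $\varepsilon,c_0>0$ such that, with high probability, $\|\cN(z)-\cN(z')\|\ge c_0$ for all unit vectors $z\in\ran O_-$ and $z'\in\ran O_+$.
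\end{lemma}

\begin{proof}
Let $g,g'$ be independent centered Gaussian vectors with covariance $I/N$. The variance of a chi variable with $d$ degrees of freedom is bounded below uniformly in $d\ge1$. So, for some $c_0\in(0,1)$ and all large $n$,
\[
\mathbb{E}\|\cN(g)-\cN(g')\|^2=\frac2N\sum_i\operatorname{Var}(\chi_{d_i})\ge(6c_0)^2.
\]
By Gaussian concentration, outside an event of probability $e^{-cN}$ we have $\|\cN(g)-\cN(g')\|\ge5c_0$, and Gram--Schmidt orthonormalization moves each of $g,g'$ by at most $c_0$. Here $c>0$ does not depend on $\varepsilon$.

For fixed unit vectors $y,y'\in\RR^\ell$, the pair $(O_-y,O_+y')$ has the law of the orthonormalized pair. Hence $\|\cN(O_-y)-\cN(O_+y')\|\ge3c_0$ with probability at least $1-e^{-cN}$. For small $\varepsilon$, we can take a union bound over the at most $(3/c_0)^{2\ell}$ pairs from a $c_0$-net of the sphere. The Lipschitz property extends the estimate to all pairs, with a loss of $2c_0$.
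\end{proof}

For blocks of two equations, the iteration can be solved exactly. Relation \eqref{orth} leaves only two possible directions in each block.

\begin{lemma}\label{two}
Let $d_i=2$ for all $i$, with $4\le2m\le n$. Set $\cA:=\spn\{Q_ie_0:1\le i\le m\}$, and let $\cB$ be the sum of the subspaces $\ran Q_i\cap e_0^\perp$. Almost surely, P-CRM coincides with alternating projections onto $s+\cA^\perp$ and $s+\cB^\perp$, and $\rP(x)=\|P_\cA P_\cB\|$.
\end{lemma}

\begin{proof}
Let $f_0:=e_0$, and obtain $f_1,f_2,\ldots$ by projecting alternately onto $\cA^\perp$ and $\cB^\perp$. Since $f_0\perp\cB$, induction gives
\begin{equation}\label{alt}
f_k-f_{k+1}=(-1)^k\underbrace{\cdots P_\cA P_\cB P_\cA}_{k+1\text{ factors}}e_0.
\end{equation}
We claim that, almost surely, all $Q_if_k$ are nonzero and $P_\cA e_0$ is a cyclic vector for $P_\cA P_\cB$ on $\cA$.

The space $\cB$ is spanned by the vectors $A_i^TJA_ie_0$, where $J$ is the planar rotation by a right angle. Thus each of these countably many conditions says that a rational function of $A$ is nonzero. It is enough to give one example, and we may rotate and rescale $e_0$ to do so.

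Take orthonormal families $(a_i)$ and $(b_i)$ with $\langle a_i,b_j\rangle=c_i$ if $j\equiv i+1\pmod m$, and $\langle a_i,b_j\rangle=0$ otherwise, where the $c_i\in(0,1)$ are distinct. Let $A_i$ have rows $a_i,b_i$. Choose $e_0$ with $\langle e_0,a_i\rangle=1$ and $\langle e_0,b_i\rangle=0$. The vector \eqref{alt} then has no zero coordinate in the basis $(a_i)$ or $(b_i)$, so every $Q_if_k$ is nonzero. The vector $P_\cA e_0=\sum_ia_i$ is cyclic because the $c_i$ are distinct. This proves the claim.

By \eqref{orth}, as long as the vectors $Q_ie_k$ are nonzero, they alternate between the perpendicular lines $\RR Q_ie_0$ and $\ran Q_i\cap e_0^\perp$. Hence $e_k=f_k$ for all $k$, by induction. By cyclicity, the $k$-th root of the norm of \eqref{alt} tends to $\|P_\cA P_\cB\|$. The proof of Lemma \ref{mono} and the fact that $\rF<1$ show that it also tends to $\rP(x)$.
\end{proof}

\subsection{Convergence rate}

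We can now state the main result.

\begin{theorem}\label{gauss}
For the Gaussian systems of this section, the following hold.
\begin{enumerate}
\item[(i)] If $m/n\to0$, then $\rP(x)\to r_\gamma=2\sqrt\gamma/(1+\gamma)$.
\item[(ii)] If $\liminf m/n>0$, there is $\eta>0$ such that $\sup_{x'}\rP(x')\le r_\gamma-\eta$ with high probability.
\item[(iii)] If every block has two rows and $\gamma<1$, then $\rP(x)\to\sqrt{\gamma(2-\gamma)}$.
\end{enumerate}
In all cases $\rF\to r_\gamma$. Consequently, $\rF-\rP(x)\to0$ if and only if $m/n\to0$.
\end{theorem}

\begin{proof}
(i) We are in model (R). By \eqref{mp}, $\nu_0$ is a semicircle law, symmetric about $1+\gamma$. The recursion \eqref{rec2} preserves this symmetry, so $t_k=1+\gamma$ for all $k$. Lemma \ref{akaike} then gives
\[
D_k\to(1+\gamma)^2-\lambda_-\lambda_+=4\gamma.
\]
Thus \eqref{lower} yields $\rP(x)\ge r_\gamma-o(1)$. The reverse inequality follows from Lemmas \ref{mono} and \ref{weights}.

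(ii) Fix $\varepsilon$ and $c_0$ as in Lemma \ref{profiles}. By \eqref{mp}, there is $\zeta>0$ for which the following holds with high probability. The positive eigenvalues of $M$ other than the $\ell$ smallest exceed $\lambda_-+\zeta$, and those other than the $\ell$ largest are below $\lambda_+-\zeta$.

Suppose that some P-CRM step, from any point, multiplies the distance to $S$ by a factor $r\ge r_\gamma-\eta>0$. Let $u,u'\in\ran H$ be the normalized errors before and after the step, measured from the projection onto $S$. Then $\langle u,u'\rangle=r<1$. Put $v:=u+u'$ and $v':=u-u'$. By \eqref{orth},
\begin{equation}\label{equal}
\|Q_iv\|=\|Q_iv'\|,\qquad i=1,\ldots,m.
\end{equation}
Hence $\langle v,Hv\rangle=\langle v',Hv'\rangle$. The Rayleigh quotients $h,h'$ of $H$ at $v,v'$ therefore satisfy
\[
\frac h{h'}=\frac{1-r}{1+r}\le\frac{\lambda_-}{\lambda_+}+2\eta .
\]
Both lie in $[\lambda_--o(1),\lambda_++o(1)]$. So $h\le\lambda_-+C\eta+o(1)$ and $h'\ge\lambda_+-C\eta-o(1)$, where $C$ depends only on $\gamma$.

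Since $\|H-M\|\to0$, all but a fraction $C\eta/\zeta+o(1)$ of $\|v\|^2$ lies on the eigenvectors of the $\ell$ smallest positive eigenvalues of $M$. The matrix $A$ is bounded above and below on its row space. Thus $Av/\|Av\|$ is within $C'\sqrt{\eta/\zeta}+o(1)$ of a unit vector in $\ran O_-$. The same holds for $Av'/\|Av'\|$ and $\ran O_+$.

On the other hand, \eqref{equal} and \eqref{blocks} give
\[
\bigl\|\cN(Av/\|Av\|)-\cN(Av'/\|Av'\|)\bigr\|=o(1).
\]
All the error terms are uniform in the starting point. For small $\eta$ this contradicts Lemma \ref{profiles}. So, with high probability, every step contracts by the factor $r_\gamma-\eta$ or better.

(iii) Rotate the two rows of each block so that the second is orthogonal to the unit vector $e_0$. The rotation can be chosen to depend only on $A_ie_0$. Let $X$ and $Y$ collect the first and second rows, and write $P_X,P_Y$ for the projectors onto their row spaces. Then $X=\chi e_0^T+X'$ with $\chi\in\RR^m$, where $X'$ and $Y$ are independent Gaussian matrices on $e_0^\perp$.

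The space $\cB$ is the row space of $Y$. The space $\cA$ is the row space of $X-\Delta Y$, where the diagonal matrix $\Delta$ makes the two rows of each block orthogonal. By \eqref{blocks}, $\|\Delta\|\to0$. Since $\gamma<1$, the singular values of $X$ are bounded below, and so $\|P_\cA-P_X\|\to0$.

Next,
\[
P_YP_XP_Y=P_YX'^T\bigl(X'X'^T+\chi\chi^T\bigr)^{-1}X'P_Y
\]
equals $P_YP_{X'}P_Y$ minus a positive semidefinite matrix of rank at most one. By interlacing, $\|P_XP_Y\|^2$ lies between the two largest eigenvalues of $P_YP_{X'}P_Y$.

These are squared principal cosines of two independent uniformly distributed subspaces, of relative dimension tending to $\tau:=\gamma/2<1/2$. The limiting distribution of the squared cosines has right endpoint $4\tau(1-\tau)$ \cite{wachter}, and the largest converges to that endpoint \cite{collins}. Both eigenvalues therefore tend to $\gamma(2-\gamma)$. Lemma \ref{two} gives the result.

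The final assertion follows from (i), from (ii) applied along subsequences, and from Lemma \ref{weights}.
\end{proof}

\begin{remark}
With one equation per block, P-CRM stops after one iteration. With two, the limit $r$ in (iii) satisfies $1-r^2=(1-\gamma)^2$, whereas $1-r_\gamma^2=(1-\gamma)^2/(1+\gamma)^2$. As $\gamma\uparrow1$ the system becomes ill-conditioned, and P-CRM saves only a factor of four in the asymptotic number of iterations, although each iteration optimizes about $n/2$ weights.
\end{remark}

\section{Comparison with CRM}\label{sec:crm}

The last result is exact in every dimension. Its proof transforms a sequential iteration for one family of subspaces into a parallel iteration for another family with the same law.

\begin{theorem}\label{law}
Let $U_i=s+V_i$, where $V_1,\ldots,V_m$ are independent and each is uniformly distributed among the linear subspaces of a prescribed dimension. For every $x\in\RR^n$, the points $\TC(x)$ and $\CP(x)$ have the same distribution. If fresh subspaces through $s$ are drawn at each iteration, the two methods generate sequences with the same distribution.
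\end{theorem}

\begin{proof}
Take $s=0$. Put $y_0:=x$, $v_i:=Q_iy_{i-1}$ and $y_i:=R_{U_i}(y_{i-1})=y_{i-1}-2v_i$. Then $\TC(x)$ is the projection of $0$ onto $x+\spn\{v_1,\ldots,v_m\}$.

Let $\Phi_i$ be the reflection across $v_i^\perp$, with $\Phi_i=I$ if $v_i=0$. Since $\langle v_i,y_{i-1}\rangle=\|v_i\|^2$, we have $\Phi_iy_{i-1}=y_i$. Set $\Psi_0:=I$ and $\Psi_i:=\Phi_i\cdots\Phi_1$, so that $y_i=\Psi_ix$. Define
\[
Q_i':=\Psi_{i-1}^TQ_i\Psi_{i-1}.
\]
The orthogonal matrix $\Psi_{i-1}$ depends only on $Q_1,\ldots,Q_{i-1}$. Conditionally on these, $Q_i'$ has the law of $Q_i$. Hence $(Q_1',\ldots,Q_m')$ and $(Q_1,\ldots,Q_m)$ have the same joint law. Moreover,
\[
Q_i'x=\Phi_1\cdots\Phi_{i-1}v_i\in v_i+\spn\{v_1,\ldots,v_{i-1}\}.
\]
Thus the $Q_i'x$ and the $v_i$ span the same space. So $\TC(x)$ is the P-CRM iterate of $x$ for the subspaces $\ker Q_i'$, which proves the first statement. With fresh subspaces, both methods are Markov chains with the same transition kernel.
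\end{proof}

In the setting of Theorem \ref{gauss}(i), the first iteration of either method therefore multiplies $\|x-s\|^2$ by
\[
\int\Bigl(1-\frac{\lambda}{1+\gamma}\Bigr)^2d\mu+o(1)=\frac1{1+\gamma}+o(1).
\]
For comparison, one sweep of plain cyclic projections multiplies it in expectation by $\prod_i(1-d_i/n)\to e^{-\gamma}$, which is smaller.

\section{Concluding Remarks}

On Gaussian systems with small blocks and $m=o(n)$, P-CRM attains the rate of optimally relaxed Cimmino without any spectral information, and it does no better. Its gain in that regime is the automatic choice of a step length, which Pierra's formula provides at lower cost. A further gain appears exactly when the number of blocks is of the order of the dimension. For general randomly split or mixed systems whose spectrum fills an interval, the saving over optimal F-SPM is at most a factor of two in the asymptotic number of iterations.

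Three questions are not settled here. We do not know the limit of $\rP(x)$ for a fixed block size $d\ge3$. For nearly square systems the rates tend to one, and our limits do not compare $1-\rP(x)$ with $1-\rF$. Finally, Theorem \ref{law} is consistent with the short runs reported in \cite{pcrm}, but it does not determine the asymptotic rate of sequential CRM when the same subspaces are reused.

\end{document}
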